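\documentclass[11pt]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage{enumitem}
\usepackage{booktabs}
\usetikzlibrary{shapes.geometric}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{pro}{Proposition}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\newtheorem{ex}{Example}

\newcommand{\calG}{\mathcal{G}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\Inf}{\mathit{inf}}
\newcommand{\Pay}{\mathit{Pay}}
\newcommand{\Copy}{\mathit{Copy}}
\newcommand{\Buchi}{B\"{u}chi}
\newcommand{\oh}{\bar h}

\title{EXPSPACE-Completeness of Rational Synthesis against
  Secure Equilibria in Multi-Player Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Summary.}
We study the synthesis of a system that must win in every secure
equilibrium formed by its environment, in turn-based games on finite graphs
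with pure strategies.
When the number of players is part of the input, we prove that this problem
is EXPSPACE-complete for each of reachability, safety, \Buchi, co-\Buchi,
parity, Streett, Rabin and Muller objectives.
For the first four classes, the same problem for Nash equilibria is known to
be PSPACE-complete.
We also show that the system may need a doubly exponential number of memory
states, and that this many suffice.
The upper bounds hold for all irreflexive preferences given by Boolean
circuits.
The EXPSPACE lower bound carries over to three environment players who each
have several \Buchi\ objectives and compare outcomes by inclusion.

\smallskip
\noindent\textbf{Key words:}
multi-player game, secure equilibrium, non-cooperative rational synthesis


\section{Introduction}

In reactive synthesis, a program and the components around it are modeled as
players of a game on a graph.
The program is obtained as a strategy of one player, the \emph{system}.
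\emph{Rational synthesis} takes into account that the other players, the
\emph{environment players}, pursue their own objectives and settle on an
equilibrium.
Its cooperative version~\cite{FKL10} asks for one equilibrium in which the
system wins.
This gives a guarantee only if the designer can tell the environment which
equilibrium to play.
The \emph{non-cooperative} version~\cite{KPV16} asks for a strategy of the
system that wins in every equilibrium formed in response to it.

The answer depends on the notion of equilibrium.
In a \emph{Nash equilibrium} (NE), each player looks at her own payoff only.
In a \emph{secure equilibrium} (SE), introduced by Chatterjee, Henzinger and
Jurdzi\'{n}ski~\cite{CHJ06}, she also takes any opportunity to harm others
that costs her nothing and helps nobody.
De Pril et al.~\cite{PFK14} proved that an SE exists in every deterministic
turn-based game with Borel objectives.
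Motivated by synthesis, Mizuno, Takata and Seki~\cite{MTS25} studied whether
a multi-player game has an SE with a prescribed set of winners.
They placed this problem in co-NP for \Buchi, in NP for co-\Buchi, and in
PSPACE for Muller objectives.
Their problem corresponds to the cooperative version.

For the non-cooperative version with NE, Condurache et al.~\cite{CFGR16}
proved PSPACE-completeness for reachability, safety, \Buchi\ and co-\Buchi\
objectives.
Bruy\`{e}re et al.~\cite{BRRB25} gave a 2EXPTIME algorithm for subgame
perfect equilibria and parity objectives.
Koide, Takata and Seki~\cite{KTS24} treated NE in stochastic games and left
refinements of NE as future work.
A related problem is Stackelberg--Pareto synthesis~\cite{BFRT22}, where a
single environment player has several objectives.
It is NP-complete for \Buchi\ and NEXPTIME-complete for parity objectives.
To our knowledge, the complexity of the non-cooperative version with SE has
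not been determined.

We call this version the \emph{secure synthesis problem} and prove that it is
EXPSPACE-complete for turn-based games with pure strategies and an unbounded
number of players.
Table~\ref{table:results} lists the classes of objectives covered.
For the four classes in its first column, the space hierarchy theorem shows
that synthesis against SE is strictly harder than synthesis against NE\@.
The synthesized programs can also be very large.
There are games with $n$ environment players and $O(n)$ states that have a
solution, but none with fewer than $2^{2^{\Omega(n)}}$ memory states.
Our proofs further show that Stackelberg--Pareto synthesis with \Buchi\ or
co-\Buchi\ objectives becomes EXPSPACE-complete when there are three
environment players in equilibrium (Theorem~\ref{thm:pareto}).

\begin{table}[tb]
  \centering
  \caption{The secure synthesis problem with $n$ environment players and
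    state set $S$.}
  \label{table:results}
  \smallskip
  \begin{tabular}{lcc}
  \toprule
    & \multicolumn{2}{c}{Objectives} \\
  \cmidrule(lr){2-3}
    & Reachability, safety, & Parity, Streett, \\
    & \Buchi, co-\Buchi & Rabin, Muller \\
  \midrule
    $n$ in the input
    & \multicolumn{2}{c}{EXPSPACE-complete
        (Th.~\ref{thm:upper} \& \ref{thm:lower})} \\
    $n$ fixed
    & in P (Th.~\ref{thm:upper}) & in PSPACE (Th.~\ref{thm:upper}) \\
  \midrule
    Memory sufficient
    & \multicolumn{2}{c}{$2^{2^{O(n)}|S|^2}$ (Th.~\ref{thm:upper})} \\
    Memory needed, worst case
    & \multicolumn{2}{c}{$2^{2^{\Omega(n)}}$ with $|S|=O(n)$
        (Th.~\ref{thm:memory})} \\
  \bottomrule
  \end{tabular}
\end{table}

The upper bound combines the retaliation argument of \cite[Theorem~1]{MTS25}
with the method of~\cite{CFGR16}, which records possible deviations in a
zero-sum game whose extra information changes monotonically.
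The main contribution is the lower bound.
As in~\cite{BFRT22}, we encode binary numbers by pairwise incomparable
payoffs.
The new step is to let two players hand a profitable deviation back and
forth, so that the number it encodes grows by one each time.
This yields a clock that runs for exponentially many rounds.
The deviations offered in earlier rounds serve as a memory of exponential
size.


\section{Definitions}\label{sec:def}

We write $[i,j]$ for the set of integers from $i$ to $j$, and $\Inf(\rho)$
for the set of elements that occur infinitely often in a sequence~$\rho$.

\subsection{Game Arena}

The set of players is $I=[0,n]$.
Player~$0$ is the system, and players $1,\ldots,n$ are the environment
players.

\begin{dfn}
  A \emph{game arena} consists of a finite set $S$ of states, a partition
  $(S_i)_{i\in I}$ of $S$ into possibly empty parts, a starting state $s_0$,
  and a set $E\subseteq S\times S$ of transitions under which every state has
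  a successor.
  Player~$i$ \emph{controls} the states in~$S_i$.
\end{dfn}

A \emph{history} is a finite path from $s_0$, and a \emph{play} is an
infinite path from~$s_0$.

\subsection{Winning Objectives}\label{subsec:objective}

An \emph{objective} is a set $\varphi\subseteq S^\omega$, and $\neg\varphi$
is its complement.
We use eight classes of objectives.
\begin{description}[font=\mdseries\itshape,nosep,topsep=\smallskipamount]
\item[Reachability and safety.]
  Given $B\subseteq S$, the play must visit $B$, or must avoid $B$,
  respectively.
\item[\Buchi\ and co-\Buchi.]
  Given $B\subseteq S$, the set $\Inf(\rho)$ must meet $B$, or must be
  disjoint from $B$, respectively.
\item[Parity.]
  Given a coloring of $S$ by natural numbers, the least color in
  $\Inf(\rho)$ must be even.
\item[Streett and Rabin.]
  Given a list of pairs $(B,B')$ of subsets of $S$, the Streett objective
  requires for each pair that $\Inf(\rho)$ meets $B'$ if it meets~$B$.
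  The Rabin objective is its complement.
\item[Muller.]
  Given a Boolean formula over $S$, the set $\Inf(\rho)$ must satisfy it.
\end{description}
A \Buchi\ objective can be written in each of the last four classes.
Every class except reachability and safety translates into Muller objectives
in polynomial time.

A \emph{game} $\calG$ is an arena together with an objective $\varphi_i$ for
each $i\in I$.
We represent the \emph{payoff} of a play by its set of winners,
$\Pay(\rho)=\{\,i\in I\mid\rho\in\varphi_i\,\}$.

\subsection{Strategies}

A \emph{strategy} of player~$i$ assigns a successor state to each history
that ends in~$S_i$.
All strategies are thus pure.
A strategy has $K$ \emph{memory states} if its move depends only on the
current state and on the state of a deterministic $K$-state automaton reading
the transitions taken so far.
A \emph{strategy profile} consists of one strategy for each player, and the
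play it generates is its \emph{outcome}.

Fix a strategy $\sigma_0$ of the system and a history $u$ consistent with it.
An environment player $i$ \emph{forces} a set $U\subseteq 2^I$ from $u$ if
she has a strategy $\tau$ such that every play that extends $u$, and follows
$\sigma_0$ and $\tau$ after $u$, has its payoff in~$U$.
If $u$ does not end in $S_i$, she then also forces $U$ from each one-step
extension of $u$ consistent with~$\sigma_0$.

We use two known results.
The first is an instance of Borel determinacy.

\begin{pro}[\cite{Mar75}]\label{pro:det}
  If player $i$ does not force $U$ from $u$, then the other environment
  players have strategies that, together with $\sigma_0$, keep the payoff
  outside $U$ from $u$, whatever player $i$ does.
\end{pro}

\begin{pro}[\cite{GH82,Zie98,HD05}]\label{pro:muller}
  Consider a two-player zero-sum game with $\ell$ states in which the winner
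  of a play $\rho$ depends only on $\Inf(\rho)$.
  \begin{enumerate}[label=\textup{(\arabic*)},nosep]
  \item The winning regions can be computed in space polynomial in $\ell$,
    plus the space needed to evaluate the winning condition on a given set.
  \item Each player wins from her winning region with at most $(\ell+1)!$
    memory states.
  \item If the winner depends only on which of a constant number of given
    sets meet $\Inf(\rho)$, the winning regions can be computed in polynomial
    time.
  \end{enumerate}
\end{pro}

\subsection{Secure Equilibria}

A \emph{preference} of player $i$ is an irreflexive relation $\prec_i$ on
payoffs.
We read $v\prec_i p$ as saying that she prefers $p$ to $v$, and we put
$U_i(v)=\{\,p\subseteq I\mid v\prec_i p\,\}$.
The \emph{secure preference} of \cite{PFK14,MTS25} is
\[
  v\prec_i p \iff
  i\in p\setminus v \quad\text{or}\quad
  \bigl(p\subsetneq v \text{ and } i\notin v\setminus p\bigr).
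\]
For a player who loses in $v$, this gives
\begin{equation}\label{eq:loser}
  U_i(v)=\{\,p\mid i\in p \text{ or } p\subsetneq v\,\}
  \qquad(i\notin v).
\end{equation}

\begin{dfn}
  A strategy profile $(\sigma_0,\ldots,\sigma_n)$ whose outcome has payoff
  $v$ is a \emph{$\sigma_0$-equilibrium} if no player $i\in[1,n]$ can obtain
  a payoff in $U_i(v)$ by replacing $\sigma_i$ with another strategy.
  For the secure preferences we call it a \emph{$\sigma_0$-SE}.
\end{dfn}

A $\sigma_0$-SE exists for every $\sigma_0$.
This follows by applying the existence theorem \cite[Theorem~2]{PFK14} to the
tree of histories consistent with~$\sigma_0$.


\section{Characterization of Solutions in Multi-Player Games}

We investigate the following problem.

\begin{dfn}
  A strategy $\sigma_0$ is a \emph{solution} if the outcome of every
  $\sigma_0$-equilibrium belongs to~$\varphi_0$.
  The \emph{secure synthesis problem} is the following.
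  \begin{description}[nosep,topsep=\smallskipamount]
  \item[Instance] A game $\calG$.
  \item[Question] Does $\calG$ have a solution for the secure preferences?
  \end{description}
\end{dfn}

The results of this section hold for arbitrary preferences.
Fix $\sigma_0$, and let $\rho$ be a play consistent with it.
An environment player $i$ \emph{refutes} $\rho$ if there is a history $us$
such that $u$ is a prefix of $\rho$ ending in $S_i$, $us$ is not a prefix of
$\rho$, and $i$ forces $U_i(\Pay(\rho))$ from~$us$.

\begin{lem}\label{lem:refute}
  For a play $\rho$ consistent with $\sigma_0$ and $v=\Pay(\rho)$, the
  following are equivalent.
  \begin{enumerate}[label=\textup{(\alph*)},nosep]
  \item $\rho$ is not the outcome of a $\sigma_0$-equilibrium.
  \item Some environment player refutes $\rho$.
  \item Some environment player $i$ forces $U_i(v)$ from a prefix of $\rho$
    that ends in~$S_i$.
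  \end{enumerate}
\end{lem}
\begin{proof}
  Clearly (b) implies (c).
  Assume (c), and take any profile that contains $\sigma_0$ and has
  outcome~$\rho$.
  Player $i$ can follow $\rho$ up to the given prefix and then switch to her
  forcing strategy.
  She obtains a payoff in $U_i(v)$, so (a) holds.

  Now assume that (b) fails.
  Let all players follow~$\rho$.
  If an environment player $i$ is the first to leave it, let the other
  environment players keep the payoff outside $U_i(v)$ from then on, using
  Proposition~\ref{pro:det}.
  A change of strategy by $i$ either leaves the payoff at $v\notin U_i(v)$
  or triggers this retaliation.
  Hence the profile is a $\sigma_0$-equilibrium, and (a) fails.
\end{proof}

Thus $\sigma_0$ is a solution if and only if every play that is consistent
with $\sigma_0$ and lost by the system is refuted.
We express this condition as a zero-sum game between \emph{Prover} and
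\emph{Challenger}.

A \emph{promise to player $i$} is a pair $(i,U)$ with $i\in[1,n]$ and
$U=U_i(v)$ for some $v\subseteq I$.
It stands for the assertion that $i$ can force $U$ from the current history.
Let $\Pi$ be the set of all promises and $m=|\Pi|$, so that $m\le n2^{n+1}$.
A position of the \emph{promise game} is a triple $(s,C,O)$ with $s\in S$ and
$O\subseteq C\subseteq\Pi$.
Here $C$ is the set of promises made so far, and $O$ contains those that are
still open.
We write $O_i$ for the set of promises to $i$ in~$O$.
The game starts at $(s_0,\emptyset,\emptyset)$, and proceeds from $(s,C,O)$
as follows.
\begin{enumerate}
\item If $s\in S_0$, Prover selects a successor $s'$ of $s$.
  The next position is $(s',C,O)$.
\item If $s\in S_i$ with $i\ge1$, Prover selects a set
  $F\subseteq\Pi\setminus C$ of promises to $i$ and a map $d$ from
  $F\cup O_i$ to the successors of~$s$.
  Then Challenger selects a successor $s'$ of~$s$.
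  The next position is
  $\bigl(s',\,C\cup F,\,(O\setminus O_i)\cup d^{-1}(s')\bigr)$.
\end{enumerate}
The map $d$ tells player $i$ where to go to collect on each promise.
A promise is closed once she goes elsewhere.

The sets $C$ and $C\setminus O$ never shrink.
Hence the \emph{rank} $|C|+|C\setminus O|\in[0,2m]$ increases whenever
$(C,O)$ changes, and $(C,O)$ is eventually constant.
Prover wins if its final value and the payoff $p$ of the underlying play
satisfy both of the following conditions.
\begin{enumerate}[label=(W\arabic*),nosep,topsep=\smallskipamount,leftmargin=*]
\item $p\in U$ for all $(i,U)\in O$.
\item $0\in p$, or $(i,U_i(p))\in C$ for some $i\in[1,n]$.
\end{enumerate}

\begin{thm}\label{thm:promise}
  For any preferences, $\calG$ has a solution if and only if Prover wins the
  promise game.
\end{thm}
\begin{proof}
  Fix a winning strategy of Prover.
  Let $\sigma_0$ simulate it, treating the moves of the environment players
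  as moves of Challenger.
  Let $\rho$ be consistent with $\sigma_0$ and have a payoff $v$ with
  $0\notin v$.
  By (W2), a promise $\pi=(i,U_i(v))$ is made at some prefix $u$ of $\rho$
  ending in~$S_i$.
  Let player $i$ always move to $d(\pi)$ from $u$ on.
  Then $\pi$ stays open forever, whatever the other environment players do,
  and the payoff lies in $U_i(v)$ by (W1).
  So $i$ forces $U_i(v)$ from $u$, and $\rho$ is not the outcome of a
  $\sigma_0$-equilibrium by Lemma~\ref{lem:refute}.

  Conversely, let $\sigma_0$ be a solution.
  Prover follows $\sigma_0$ at the states of the system.
  At a history $u$ ending in $S_i$ with $i\ge1$, she makes every promise
  $\pi=(i,U)\notin C$ such that $i$ forces $U$ from $u$, and she fixes a
  forcing strategy $\tau_\pi$ for it.
  She puts $d(\pi)=\tau_\pi(u)$ for all $\pi\in F\cup O_i$.
  If $\pi$ stays open forever, the play follows $\tau_\pi$ from the moment
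  $\pi$ was made.
  This gives (W1).
  If $0\notin p$, the play is not the outcome of a $\sigma_0$-equilibrium,
  and Lemma~\ref{lem:refute}(c) gives (W2).
\end{proof}

\begin{ex}
  In Figure~\ref{fig:example}, the states $s_0,s_1,s_2$ are controlled by
  players $2,1,0$, respectively.
  The other four states are absorbing and are shown by their payoffs.

  Suppose that the system chooses $\{0\}$ at~$s_2$.
  Then nobody refutes the play to $\{2\}$, because neither $\{0\}$ nor
  $\{0,2\}$ is a subset of $\{2\}$.
  Suppose that it chooses~$\emptyset$.
  Now player~$1$ refutes the play to $\{2\}$, since she can make player~$2$
  lose at no cost.
  Player~$2$ refutes the play to $\emptyset$ by moving to $\{0,2\}$.
  So the only solution commits the system to losing at~$s_2$.
  Against NE there is no solution, as the play to $\{2\}$ is an NE outcome
  for both choices.
\end{ex}

\begin{figure}[tb]
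\centering
\begin{tikzpicture}[->,>=latex,every node/.style={font=\small}]
  \node[draw,diamond,inner sep=2pt]         (s0) at (0,0)   {$s_0$};
  \node[draw,rectangle,minimum size=1.7em]  (s1) at (2,0)   {$s_1$};
  \node[draw,circle,inner sep=3pt]          (s2) at (4,0)   {$s_2$};
  \node (t0) at (0,-1.3) {$\{0,2\}$};
  \node (t1) at (2,-1.3) {$\{2\}$};
  \node (t2) at (4,-1.3) {$\{0\}$};
  \node (t3) at (5.7,0)  {$\emptyset$};
  \path (s0) edge (s1) (s1) edge (s2) (s2) edge (t3)
        (s0) edge (t0) (s1) edge (t1) (s2) edge (t2);
\end{tikzpicture}
\caption{A game with a solution against SE and none against NE.}
\label{fig:example}
\end{figure}


\section{The Complexity of the Secure Synthesis Problem}

\subsection{Upper Bounds}

The promise game can have doubly exponential size, but it can be solved one
pair $(C,O)$ at a time.

\begin{thm}\label{thm:space}
  For Muller objectives and preferences given by Boolean circuits, the
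  existence of a solution can be decided in space polynomial in $m$ and the
  size of the input.
  If there is a solution, there is one with at most $3^m(3|S|+2)!$ memory
  states.
\end{thm}
\begin{proof}
  We store one representative $(i,v)$ for each promise.
  Equality of $U_i(v)$ and $U_i(v')$ is tested by running through all
  payoffs.
  So we can list $\Pi$, and evaluate (W1) and (W2), within the stated space.

  Muller objectives do not depend on finite prefixes.
  We may therefore ask whether Prover wins from an arbitrary position, and
  every position reached under a winning strategy is winning.
  We compute $W(C,O)=\{\,s\mid\text{Prover wins from }(s,C,O)\,\}$ by
  recursive calls for pairs of larger rank.

  Fix $(C,O)$.
  For a move $\mu$ of Prover at $(s,C,O)$, let $R(\mu)$ be the set of states
  $s'$ such that $(s',C,O)$ is a possible next position.
  All other possible next positions have larger rank.
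  We call $\mu$ \emph{admissible} if Prover wins from all of those.

  If $s\in S_0$, then $R(\mu)$ is a singleton.
  Let $s\in S_i$ with $i\ge1$, and $\mu=(F,d)$.
  If $F\neq\emptyset$, then $R(\mu)$ is empty.
  If $F=O_i=\emptyset$, it is the set of all successors of~$s$.
  In the remaining case it has at most one element $s'$, because $d$ must
  send all of $O_i$ to~$s'$.
  Altogether, at most $2|S|+1$ sets occur as $R(\mu)$.

  Let $\calH(C,O)$ be the following game with at most $3|S|+1$ states.
  At $s\in S$, Prover picks the set $R(\mu)$ of an admissible move $\mu$, and
  Challenger picks the next state from this set.
  A player who cannot move loses, and an infinite play is judged by (W1) and
  (W2) for the pair $(C,O)$.
  A winning strategy from $(s,C,O)$ uses only admissible moves, so it wins
  $\calH(C,O)$ from~$s$.
  Conversely, a winning strategy in $\calH(C,O)$ can be followed in the
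  promise game until $(C,O)$ changes, and at that point the position is
  winning.
  Hence $W(C,O)$ is the set of states in $S$ from which Prover wins
  $\calH(C,O)$.

  We build $\calH(C,O)$ by enumerating the moves one by one and testing
  admissibility recursively.
  We then solve it by Proposition~\ref{pro:muller}(1).
  The recursion has depth at most $2m+1$, and each level uses space
  polynomial in $m$ and the input.
  By Theorem~\ref{thm:promise}, it remains to test
  $s_0\in W(\emptyset,\emptyset)$.

  The solution from Theorem~\ref{thm:promise} has to remember only the pair
  $(C,O)$, which has $3^m$ values, and the memory of a winning strategy in
  $\calH(C,O)$, which is reset when $(C,O)$ changes.
  Proposition~\ref{pro:muller}(2) gives the bound.
\end{proof}

The \emph{sum-secure} preference of~\cite{PFK14} counts the other winners.
That is, $v\prec_i p$ holds if $i\in p\setminus v$, or if $i$ has the same
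result in $v$ and $p$ and $|p|<|v|$.
Part~(3) below, together with Theorem~\ref{thm:lower}, shows that the high
complexity for SE comes from comparing the winners by inclusion.

\begin{thm}\label{thm:upper}\leavevmode
  \begin{enumerate}[label=\textup{(\arabic*)},nosep]
  \item For each class of objectives in Section~\ref{subsec:objective}, the
    secure synthesis problem is in EXPSPACE, and a game with a solution has
    one with $2^{2^{O(n)}|S|^2}$ memory states.
    The same holds for all preferences given by Boolean circuits.
  \item For fixed $n$, the problem is in PSPACE for all these classes, and in
    P for reachability, safety, \Buchi\ and co-\Buchi\ objectives.
  \item For Muller objectives and the sum-secure preferences, the existence
    of a solution is in PSPACE even if $n$ is part of the input.
  \end{enumerate}
\end{thm}
\begin{proof}
  For reachability and safety, we add to the state the set of players whose
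  set $B$ has been visited.
  This multiplies $|S|$ by $2^{n+1}$, preserves $m$, and turns the objectives
  into \Buchi\ objectives.
  Now (1) and the PSPACE bound in (2) follow from Theorem~\ref{thm:space} and
  $m\le n2^{n+1}$.

  For fixed $n$, there is a constant number of pairs $(C,O)$, and Prover has
  polynomially many moves at each position.
  We compute every $W(C,O)$ once, in order of decreasing rank.
  For \Buchi\ and co-\Buchi\ objectives this takes polynomial time by
  Proposition~\ref{pro:muller}(3).

  In (3), the set $U_i(v)$ is determined by $i$, by $|v|$, and by whether
  $i\in v$.
  So $m=O(n^2)$, and Theorem~\ref{thm:space} applies.
\end{proof}

\subsection{Lower Bounds}

\begin{thm}\label{thm:lower}
  For each class of objectives in Section~\ref{subsec:objective}, the secure
  synthesis problem with $n$ in the input is EXPSPACE-hard, and hence
  EXPSPACE-complete.
  This holds even if only four environment players control states.
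\end{thm}

It suffices to treat reachability, safety, \Buchi\ and co-\Buchi\ objectives,
and we do so by a single construction.

\paragraph{Queue machines.}
A \emph{queue machine} $\calM$ has a finite set
$Q=Q_\exists\uplus Q_\forall\uplus\{\mathit{acc},\mathit{rej}\}$ of control
states, an initial state $q_0$, and an alphabet $\Gamma$ with a blank
letter~$\square$.
For each non-halting $q$ and each $\gamma\in\Gamma$, it has a nonempty set
$\delta(q,\gamma)\subseteq Q\times\Gamma$ of moves.
It runs on an initially blank queue of a given length~$L$.
In step $t=0,1,\ldots$ it reads the letter written $L$ steps earlier and
writes a letter $\gamma_t$, where
\[
  (q_{t+1},\gamma_t)\in\delta(q_t,\gamma_{t-L}),
  \qquad \gamma_r=\square \text{ for } r<0.
\]
The move is chosen by an existential player if $q_t\in Q_\exists$, and by a
universal player if $q_t\in Q_\forall$.
The machine \emph{accepts} if the existential player can ensure that
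$\mathit{acc}$ is reached.

A triple $(\calM,L,k)$, with $L$ in binary and $k$ in unary, is \emph{proper}
if $L$ is odd, $L\le 2^{k-1}$, and every run halts in fewer than $2^{k-1}$
steps.

\begin{lem}\label{lem:queue}
  Every language in EXPSPACE has a polynomial-time reduction to acceptance of
  queue machines that produces only proper triples.
\end{lem}
\begin{proof}
  EXPSPACE equals alternating exponential time~\cite{CKS81}.
  So the language is decided by a one-tape alternating Turing machine whose
  computations on $w$ all halt within $T=2^{\mathrm{poly}(|w|)}\ge|w|$ steps.
  Put $L=2T+1$.
  The machine behaves in the same way on a circular tape of $L+2$ cells.

  We keep the scanned cell and its left neighbor in the finite control.
  The other $L$ cells are in the queue, starting with the right neighbor.
  A move to the right is one step of the queue machine.
  For a move to the left, we mark the left neighbor, move right until the
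  mark is scanned, and erase the mark.
  At the start, we write $w$ from the finite control and return to its first
  letter by going once around the circle.
  Every run has at most $(T+1)(L+2)$ steps, and we take the least $k$ with
  $2^{k-1}>(T+1)(L+2)$.
\end{proof}

Fix a proper triple $(\calM,L,k)$ and let $N=2^k$.
An \emph{address} is a number $x\in[0,N-1]$, with bits $x_0,\ldots,x_{k-1}$
from the least significant one.
Addresses are added modulo~$N$.
We construct a game $\calG(\calM,L,k)$.

\paragraph{Players and payoffs.}
Besides the system, four players $a,b,e,f$ control states.
Players $a$ and $b$ carry the clock in turn.
Player $e$ tests the system and makes the universal choices, and $f$ keeps
$e$ from profiting by these choices.
For $h\in\{a,b\}$, we write $\oh$ for the other one of the two.

The remaining players control no state.
They are the letters $\gamma\in\Gamma$ and the members of
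$X_h=\{h\}\times[0,k-1]\times\{0,1\}$ for $h\in\{a,b\}$.
Thus $n=4k+|\Gamma|+4$.
Put $Y_h=\{h\}\cup X_h$ and $\Gamma_e=\Gamma\cup\{e\}$.
For an address $x$ and $\Lambda\subseteq\Gamma_e$, define the payoffs
\begin{align*}
  V(h,x,\Lambda)&=Y_{\oh}\cup\{\,(h,j,x_j)\mid j\in[0,k-1]\,\}\cup\Lambda,\\
  K(h,x)&=V(h,x,\Gamma_e),\\
  Z_h&=Y_{\oh}\cup\{(h,k-1,1),\square\}.
\end{align*}
Player $h$ loses in all of them, so her preference is given
by~\eqref{eq:loser}.
Moreover,
\begin{align}
  V(h,x,\Lambda')\subsetneq V(h,y,\Lambda)
    &\iff x=y \text{ and } \Lambda'\subsetneq\Lambda, \label{eq:incl}\\
  Z_h\subsetneq V(h,y,\Lambda)
    &\iff y\ge N/2 \text{ and } \square\in\Lambda
    \qquad(\text{if } e\in\Lambda). \label{eq:blank}
\end{align}
Given $\sigma_0$, we say that $h$ \emph{holds} $x$ at a history $u$ if she
forces $U_h(K(h,x))$ from~$u$.
This will mean that the clock shows~$x$.

To specify the objectives, we let each state \emph{reward} some players and
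\emph{penalize} some players, by default none.
For reachability and \Buchi\ objectives, the set $B$ of a player consists of
the states that reward her.
For safety and co-\Buchi\ objectives, it consists of the states that penalize
her.
For $v\subseteq I$, the \emph{sink $v$} is a state of the system whose only
successor is itself.
It rewards $v$ and penalizes $I\setminus v$.
Let $\top$ be the sink $\{0,a,b\}$.

The following convention applies to the whole construction.
Each transition that leaves a state of $e$ other than the starting state is
subdivided by a new state of~$f$.
There $f$ either lets the transition proceed or \emph{vetoes} it by moving
to~$\top$.

\paragraph{The gadget.}
Let $h\in\{a,b\}$, let $c$ be an address, and let $\Lambda\subseteq\Gamma_e$.
In the gadget $\Copy(h,c,\Lambda)$, the system spells an address bit by bit,
and the arena adds $c$ to it.
For each position $j\in[0,k-1]$ and carry $\kappa\in\{0,1\}$, the gadget has
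a state $(j,\kappa)$ of the system.
It is entered at $(0,0)$.

At $(j,\kappa)$, the system chooses a bit $\beta$ and moves to a state
$(j,\kappa,\beta)$ of player~$e$.
Let $\beta',\kappa'$ be the bits with $\beta+c_j+\kappa=\beta'+2\kappa'$.
The state $(j,\kappa,\beta)$ rewards $(\oh,j,\beta')$ and penalizes
$(\oh,j,1-\beta')$.
From there, $e$ either \emph{challenges} the bit by moving to the sink
$Y_{\oh}\cup\{(h,j,\beta)\}$, or continues to $(j+1,\kappa')$.

For $j=k-1$, continuing leads to a state $\mathit{end}$ of the system and
completes a \emph{pass}.
This state rewards $Y_h\cup\Lambda$, and it penalizes all players outside
$Y_h\cup\Lambda\cup X_{\oh}$.
Its only successor is $(0,0)$ for \Buchi\ and co-\Buchi\ objectives, and
$\mathit{end}$ itself for reachability and safety objectives.

Fix $\sigma_0$ and a history $u$, consistent with it, that has just entered
the gadget.
Exactly one continuation consistent with $\sigma_0$ has no challenge and no
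veto.
We call it the \emph{plain play}.
We say that $\sigma_0$ \emph{spells $x$} after $u$ if it chooses the bits of
$x$ in every pass of the plain play.

\begin{lem}\label{lem:gadget}
  The following hold for such a history $u$ entering $\Copy(h,c,\Lambda)$.
  \begin{enumerate}[label=\textup{(\arabic*)},nosep]
  \item The plain play is won by $h$, and lost by $\oh$ and $0$.
    A vetoed play is won by $0,a,b$ and lost by $e,f$.
    A play that ends by a challenge at $(j,\kappa,\beta)$ has a payoff $p$
    with $\{\oh,(h,j,\beta)\}\subseteq p\subseteq Y_{\oh}\cup\{(h,j,\beta)\}$.
  \item Player $h$ holds $x$ at $u$ if and only if $\sigma_0$ spells $x$
    after~$u$.
  \item If $\sigma_0$ spells $x$ after $u$, the plain play has payoff
    $V(\oh,x+c,\Lambda)$.
    In this case $\oh$ forces $U_{\oh}(V(\oh,x+c,\Lambda'))$ from $u$
    whenever $\Lambda\subsetneq\Lambda'\subseteq\Gamma_e$.
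  \end{enumerate}
\end{lem}
\begin{proof}
  (1) The states before the gadget reward and penalize nobody, and the states
  $(j,\kappa,\beta)$ affect only players in~$X_{\oh}$.
  The plain play visits $\mathit{end}$ infinitely often, which decides the
  result of all other players.
  For \Buchi\ and co-\Buchi\ objectives, a play that ends in the sink $v$ has
  payoff~$v$.
  For reachability and safety objectives, such a play has not visited
  $\mathit{end}$, so its payoff agrees with $v$ outside~$X_{\oh}$.

  (2) Player $h$ controls no state in the gadget.
  So she holds $x$ exactly when every continuation is won by her or has a
  payoff strictly contained in $K(h,x)$.
  By (1), only challenges matter, and a challenge at $(j,\kappa,\beta)$ meets
  this condition exactly when $\beta=x_j$.
  The bits that can be challenged are those chosen along the plain play.

  (3) Let $y=x+c$.
  Within $X_{\oh}$, each pass rewards exactly the players $(\oh,j,y_j)$ and
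  penalizes exactly the others.
  This gives the payoff of the plain play, which is strictly contained in
  $V(\oh,y,\Lambda')$ by~\eqref{eq:incl}.
  All other continuations are won by~$\oh$.
\end{proof}

\paragraph{The arena.}
The phrase ``$i$ may exit to $D$'' describes a state of player $i$ with two
transitions.
One, the \emph{exit}, leads to $D$, and the other continues with the next
item.
The play begins with a prologue.
\begin{enumerate}[label=(P\arabic*),nosep,topsep=\smallskipamount,leftmargin=*]
\item $e$ may exit to the sink $\{0,e\}$.
\item $a$ may exit to the sink $Z_a$.
\item $b$ may exit to the sink $Z_b$.
\item $a$ may exit to the sink $K(a,0)$.
\end{enumerate}
It continues with a \emph{round} of type $(q_0,a)$.
A round of type $(\mathit{acc},h)$ is the sink $\top$, and a round of type
$(\mathit{rej},h)$ is the sink $\{a,b,e\}$.
For non-halting $q$, a round of type $(q,h)$ is as follows.
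\begin{enumerate}[label=(R\arabic*),nosep,topsep=\smallskipamount,leftmargin=*]
\item The system announces a letter $\gamma\in\Gamma$.
\item $e$ may exit to the \emph{read gadget} $\Copy(h,-L,\{\gamma,e\})$.
\item A move $(q',\gamma')\in\delta(q,\gamma)$ is chosen, by the system if
  $q\in Q_\exists$ and by $e$ if $q\in Q_\forall$.
\item $\oh$ may exit to the \emph{tick gadget} $\Copy(h,1,\Gamma_e)$.
\item $h$ may exit to the \emph{write gadget} $\Copy(\oh,-1,\{\gamma'\})$.
\end{enumerate}
Then a round of type $(q',\oh)$ begins.
A state of a round records only the current item and those of
$q,h,\gamma,q',\gamma'$ that have been fixed.
So the game can be built in polynomial time.

We number the rounds of a play from~$0$.
Let $h_t=a$ for even $t$, and $h_t=b$ for odd~$t$.
The plain play behind an exit to a sink is the play that ends in this sink.
Table~\ref{table:round} shows the intended behavior of the system.

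\begin{table}[tb]
  \centering
  \caption{The intended behavior in round $t$, where $h=h_t$.}
  \label{table:round}
  \smallskip
  \begin{tabular}{lccll}
  \toprule
  Gadget & Exit of & Spelled & Payoff of plain play & Refuted by \\
  \midrule
  read  & $e$   & $t$   & $V(\oh,t-L,\{\gamma_{t-L},e\})$
        & $\oh$, by an earlier exit \\
  tick  & $\oh$ & $t$   & $K(\oh,t+1)$
        & $\oh$, by continuing at (R4) \\
  write & $h$   & $t+1$ & $V(h,t,\{\gamma_t\})$
        & $e$, by the exit at (P1) \\
  \bottomrule
  \end{tabular}
\end{table}

\begin{lem}\label{lem:complete}
  If $\calM$ accepts, then $\calG(\calM,L,k)$ has a solution.
\end{lem}
\begin{proof}
  Let $\sigma_0$ simulate a winning strategy of the existential player.
  In round $t$, it announces $\gamma_{t-L}$, spells $t$ in the read and tick
  gadgets, and spells $t+1$ in the write gadget.
  A play that takes no exit then ends in~$\top$.
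  We note three facts about round $t$, with $h=h_t$.
  \begin{enumerate}[label=(\Alph*),nosep,topsep=\smallskipamount]
  \item From the entry of the write gadget, $h$ forces $U_h(V(h,t,\Lambda))$
    for every $\Lambda\supsetneq\{\gamma_t\}$.
    This is Lemma~\ref{lem:gadget}(3).
  \item Player $h$ holds $t$ at the start of the round.
    This is clear if the round is the sink~$\top$.
    Otherwise she plans to exit at (R5), where (A) applies with
    $\Lambda=\Gamma_e$.
    If a veto occurs earlier, she wins.
    If the read or tick gadget is entered, Lemma~\ref{lem:gadget}(2) applies.
  \item Player $\oh$ holds $t+1$ at (R5).
    Indeed, she holds it at the entry of the write gadget by
    Lemma~\ref{lem:gadget}(2), and at the start of round $t+1$ by (B).
  \end{enumerate}

  Let $\rho$ be consistent with $\sigma_0$ and lost by the system.
  If $e$ loses $\rho$, she refutes it by the exit at (P1).
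  If $e$ wins $\rho$, there are three cases.

  If $\rho$ ends in the sink $K(a,0)$, then $a$ refutes it by continuing at
  (P4), by (B).

  If $\rho$ is the plain play of the tick gadget of round $t$, its payoff is
  $K(\oh,t+1)$.
  By (C), player $\oh$ refutes it by continuing at (R4).

  Otherwise $\rho$ is the plain play of the read gadget of some round $t$,
  and its payoff is $V(\oh,t-L,\{\gamma_{t-L},e\})$.
  If $t<L$, the address is $N+t-L\ge N/2$ and the letter is~$\square$.
  Then $\oh$ refutes $\rho$ by her exit to $Z_{\oh}$, by~\eqref{eq:blank}.
  If $t\ge L$, then $h_{t-L}=\oh$ because $L$ is odd.
  By (A), she refutes $\rho$ by her exit at (R5) in round $t-L$.

  Hence $\sigma_0$ is a solution by Lemma~\ref{lem:refute}.
\end{proof}

For the converse, we first rule out unintended refutations.

\begin{lem}\label{lem:who}
  Fix any $\sigma_0$.
  Let $\rho$ be a play consistent with it that enters a gadget or a sink, and
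  suppose that its payoff $v$ satisfies $e\in v$ and $0\notin v$.
  Then only a player in $\{a,b\}\setminus v$ can refute~$\rho$.
\end{lem}
\begin{proof}
  A player who refutes $\rho$ controls a state, so she is one of $a,b,e,f$.

  Player $e$ already wins, so she needs a payoff contained in $v$.
  If she leaves $\rho$ at (P1), the system wins.
  If she leaves it elsewhere, $f$ can veto, and again the system wins.
  In both cases the payoff is not contained in~$v$.

  Player $f$ can leave $\rho$ only by a veto.
  Then she loses and the system wins, so the payoff is not in $U_f(v)$.

  Let $h\in\{a,b\}\cap v$.
  She loses the plain play behind each of her exits, so she cannot refute
  $\rho$ by taking an exit.
  To refute it by continuing, she would need $\rho$ to take one of her exits.
  Since $e\in v$, Lemma~\ref{lem:gadget}(1) shows that $\rho$ would then be
  the plain play behind this exit.
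  This contradicts $h\in v$.
\end{proof}

The next lemma shows that every solution simulates $\calM$ correctly.

\begin{lem}\label{lem:sound}
  Let $\sigma_0$ be a solution.
  Let $u$ be a history consistent with $\sigma_0$ that has no exit and no
  veto and ends at the start of round~$t$.
  For $0\le r<t$, let $(q_{r+1},\gamma_r)$ be the move chosen at (R3) in
  round $r$, and put $\gamma_r=\square$ for $r<0$.
  \begin{enumerate}[label=\textup{(\roman*)},nosep]
  \item In each round $r<t$, the system announced $\gamma_{r-L}$.
    So the chosen moves form a partial run of~$\calM$.
  \item For each round $r<t$ of $u$, the plain plays behind the exits at (R4)
    and (R5) have payoffs $K(h_{r+1},r+1)$ and $V(h_r,r,\{\gamma_r\})$,
    respectively.
  \item Player $h_t$ holds $t$ at $u$.
  \end{enumerate}
\end{lem}
\begin{proof}
  We use induction on $t$.
  For $t=0$, only (iii) needs proof.
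  The play to the sink $K(a,0)$ is lost by the system, so it is refuted.
  By Lemma~\ref{lem:who}, it is refuted by~$a$.
  Her exit at (P2) does not refute it, by~\eqref{eq:blank}.
  So she refutes it by continuing at (P4), which is (iii).

  Now let $u'$ be such a history ending at the start of round $t+1$, and
  assume the lemma for its prefix $u$ ending at the start of round~$t$.
  Put $h=h_t$, and let $\gamma$ be the letter announced in round~$t$.
  By (i), a run reaches the non-halting state $q_t$ after $t$ steps.
  As the triple is proper, $t+1<N/2$.

  Player $h$ holds $t$ at $u$ and controls no state in (R1)--(R4).
  So she holds $t$ at the entries of the read and tick gadgets of round~$t$.
  By Lemma~\ref{lem:gadget}(2) and (3), their plain plays
  $\rho_{\mathrm{read}}$ and $\rho_{\mathrm{tick}}$ satisfy
  \[
    \Pay(\rho_{\mathrm{read}})=V(\oh,t-L,\{\gamma,e\}),\qquad
    \Pay(\rho_{\mathrm{tick}})=V(\oh,t+1,\Gamma_e).
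  \]
  Both plays are lost by the system.
  By Lemmas~\ref{lem:refute} and~\ref{lem:who}, both are refuted by~$\oh$.

  Let $v=V(\oh,y,\Lambda)$ be one of these two payoffs, and suppose that
  $\oh$ refutes the corresponding play by taking an exit.
  This exit lies in the prologue or in a round before~$t$.
  By the construction and (ii), the plain play behind it has payoff
  $Z_{\oh}$, or $K(\oh,x)$ for some $x$, or $V(\oh,r,\{\gamma_r\})$ for some
  $r<t$.
  Player $\oh$ loses that play, so its payoff is strictly contained in~$v$.
  By \eqref{eq:incl}, this excludes $K(\oh,x)$.
  By \eqref{eq:incl} and~\eqref{eq:blank}, we obtain
  \begin{equation}\label{eq:lookback}
    (y\ge N/2 \text{ and } \square\in\Lambda)
    \quad\text{or}\quad
    (y<t \text{ and } \gamma_y\in\Lambda).
  \end{equation}

  The play $\rho_{\mathrm{read}}$ takes no exit of $\oh$, so she can leave it
  only by an exit.
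  Thus \eqref{eq:lookback} holds with $\Lambda=\{\gamma,e\}$.
  If $t<L$, then $y=N+t-L\ge N/2>t$, and we get $\gamma=\square$.
  If $t\ge L$, then $y=t-L<N/2$, and we get $\gamma=\gamma_{t-L}$.
  This proves (i) for~$u'$.

  For $\rho_{\mathrm{tick}}$ we have $y=t+1<N/2$, so \eqref{eq:lookback}
  fails.
  Hence $\oh$ refutes this play by continuing at (R4) in round~$t$.
  In other words, she holds $t+1$ at (R5).
  That state is controlled by $h$, so $\oh$ holds $t+1$ at both of its
  successors.
  The successor that starts round $t+1$ gives (iii) for~$u'$.
  The other is the entry of the write gadget, whose plain play therefore has
  payoff $V(h,t,\{\gamma_t\})$ by Lemma~\ref{lem:gadget}(2) and (3).
  Together with the payoff of $\rho_{\mathrm{tick}}$, this gives (ii)
  for~$u'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
  By Lemmas~\ref{lem:queue} and~\ref{lem:complete}, it remains to show that
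  $\calM$ accepts if $\calG(\calM,L,k)$ has a solution~$\sigma_0$.
  Consider the plays consistent with $\sigma_0$ that have no exit and no
  veto.
  By Lemma~\ref{lem:sound}(i), they simulate runs of~$\calM$.
  The choices of the system at (R3) define a strategy of the existential
  player, and $e$ can make every choice of the universal player.
  Each of these runs halts.
  If one halted in $\mathit{rej}$, the play would have payoff $\{a,b,e\}$,
  and nobody could refute it by Lemma~\ref{lem:who}.
  This is impossible for a solution, so $\calM$ accepts.
  Membership in EXPSPACE is Theorem~\ref{thm:upper}(1).
\end{proof}

One could also let the environment players ignore the result of the system
when they compare payoffs.
Theorem~\ref{thm:lower} remains true.
The two conventions agree once we add a player who controls no state and has
the objective $\varphi_0$, and Theorem~\ref{thm:upper}(1) covers both.

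\begin{thm}\label{thm:memory}
  For each class of objectives in Section~\ref{subsec:objective} and each
  $k\ge3$, there is a game with $n=4k+8$ environment players and $O(k)$
  states that has a solution, and in which every solution needs at least
  $2^{2^{k-2}-2}$ memory states.
\end{thm}
\begin{proof}
  Let $\calM$ be the following fixed machine over
  $\Gamma=\{\square,\#,\mathtt0,\mathtt1\}$.
  In its first step it writes~$\#$.
  While it reads $\square$, it stays in one control state and writes a bit
  chosen by the universal player.
  On reading $\#$, it writes $\#$ and changes its control state.
  It then writes $\square$ until it reads $\#$ again, and accepts.
  Every run has $2L+1$ steps, so $(\calM,L,k)$ is proper for $L=2^{k-2}-1$.
  The game $\calG(\calM,L,k)$ has the stated size, and it has a solution by
  Lemma~\ref{lem:complete}.

  Let $\sigma_0$ be any solution.
  For $w\in\{\mathtt0,\mathtt1\}^{L-1}$, let $u_w$ be the history in which
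  $e$ chooses the bits of $w$ and which ends at the start of round~$L$.
  All $u_w$ end in the same state.
  Continue them without exits or vetoes.
  No further choice is left to the environment, so the continuation is
  determined by the memory state after~$u_w$.
  By Lemma~\ref{lem:sound}(i), the letters announced in rounds
  $L+1,\ldots,2L-1$ form the word~$w$.
  Hence the $2^{L-1}$ histories $u_w$ lead to distinct memory states.
\end{proof}

Finally, suppose that each environment player has a list of objectives, and
prefers one play to another if it satisfies a strictly larger subset of her
list.
Equilibria and solutions are defined as before.
With one environment player, the existence of a solution is the
Stackelberg--Pareto synthesis problem of~\cite{BFRT22}.

\begin{thm}\label{thm:pareto}
  For three environment players with lists of objectives of unbounded length,
  the existence of a solution is EXPSPACE-complete.
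  This holds both when all objectives are \Buchi\ and when all are
  co-\Buchi.
\end{thm}
\begin{proof}
  For the upper bound, we assign each objective in a list to a new player
  who controls no state and has the empty preference.
  The preferences of the three players are then given by circuits, and
  Theorem~\ref{thm:upper}(1) applies.

  For the lower bound, take $\calG(\calM,L,k)$ with its objectives
  $(\varphi_j)_{j\in I}$.
  Give the states of $f$ to $e$, and keep only $a,b,e$ as environment
  players.
  The list of $e$ consists of~$\varphi_e$.
  The list of $h\in\{a,b\}$ consists of $\varphi_h$ and of
  $\neg\varphi_j\cup\varphi_h$ for all $j\in I\setminus\{h\}$.
  In terms of the old payoffs, $e$ now prefers $p$ to $v$ exactly when
  $e\in p\setminus v$.
  Player $h$ does so exactly when $h\notin v$ and $p$ belongs to the
  set~\eqref{eq:loser}.

  What $a$ and $b$ can force is unchanged.
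  All refutations used in Lemma~\ref{lem:complete} are still refutations.
  Lemma~\ref{lem:who} is now immediate, since a player in $v$ prefers nothing
  to~$v$.
  So the proofs of Lemmas~\ref{lem:complete} and~\ref{lem:sound} and of
  Theorem~\ref{thm:lower} apply without change.

  It remains to check the classes of the objectives.
  For $i\in\{0,a,b,e\}$, the result of $i$ depends only on the strongly
  connected component in which the play ends.
  Let $T_i$ be the union of the components where $i$ wins.
  Then $\varphi_i$ is both the \Buchi\ objective for $T_i$ and the co-\Buchi\
  objective for $S\setminus T_i$.
  If $\varphi_j$ is the co-\Buchi\ objective for $B$, then
  $\neg\varphi_j\cup\varphi_h$ is the \Buchi\ objective for $B\cup T_h$.
  If $\varphi_j$ is the \Buchi\ objective for $B$, then
  $\neg\varphi_j\cup\varphi_h$ is the co-\Buchi\ objective for
  $B\setminus T_h$.
\end{proof}


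\section{Conclusion}

For turn-based games with pure strategies and an unbounded number of players,
synthesis against all secure equilibria is EXPSPACE-complete for eight
standard classes of objectives.
Its solutions need doubly exponential memory in the worst case.
With Muller objectives, the problem falls into PSPACE if the number of
players is fixed or if the players only count the other winners.
Our reduction for SE uses four environment players who control states, and we
have not determined the complexity when fewer of them do.


\end{document}
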